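# Impact Of Unequal Radio Ranges On Clique Bounds For Wireless Throughput In The Protocol Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How far can the clique bound on the throughput of a wireless network be from the truth? We study this question in the protocol model of Jain, Padhye, Padmanabhan and Qiu. Nodes lie in the plane and share one channel, and only the receiver of a link must be free of interference.

We construct networks with N nodes and N/2 flows whose optimal total throughput is 2, while the upper bound is Ω(N^{1/10}). Each node's interference range equals its communication range, and all ranges are arbitrarily close to 1. The gap survives the addition of all odd hole and odd anti-hole constraints, the semidefinite constraint of Lovász, and every valid inequality on at most N^{9/10} links.

We also determine the worst case for networks with k distinct interference ranges. The largest ratio of the clique bound to the optimum is Θ(k): it is at least k − 1 and at most 55k. Thus equal ranges guarantee a constant factor, and nearly equal ranges do not.

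**Keywords:** Wireless, Interference, Conflict graph, Clique constraints, Imperfection ratio

## 1. INTRODUCTION

Jain et al. [8] compute the throughput of a given wireless network by adding interference constraints to a multi-commodity flow problem. Their upper bound comes from the cliques of the *conflict graph*: links that conflict pairwise must share one unit of time. They propose odd holes and odd anti-holes as further constraints. Small examples in [8] show that the result need not be tight, while their experiments find it close to the optimum.

For arbitrary graphs, clique constraints are known to be weak. But the conflict graph of a planar network is defined by disks, and for unit disk graphs clique constraints lose only a constant factor [5]. One might therefore hope for a constant-factor guarantee in the model of [8], which deliberately allows each node its own range.

We show that there is no such guarantee. In our first family of networks the optimum stays at 2 while the bound grows polynomially with the number of nodes. Semidefinite programming and large families of additional inequalities do not repair it. The networks have many flows, one channel, and omnidirectional radios whose ranges differ by as little as we please. Their interference and communication ranges coincide, as in the first experiment of [8].

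We then identify a parameter that controls the error. With k distinct interference ranges, the clique bound is within a factor 55k of the optimum for every planar placement and workload. A second family of networks shows that the linear dependence on k is necessary.

Section 2 reviews earlier work. Section 3 defines the bounds and gives a method for building networks from parabolas. Section 4 presents the results and their limitations, and Section 5 concludes. The proofs are in the appendices.

## 2. RELATED WORK

Gerke and McDiarmid [5] introduced the *imperfection ratio* of a graph. This is the worst-case factor by which a vector satisfying the clique constraints must be scaled down to become schedulable. They bound it by 2.155 for unit disk graphs. Our upper bound uses their method of covering a graph by random perfect subgraphs.

Gupta, Musacchio and Walrand [7] use scaled clique constraints for admission control when the conflict graph is a unit disk graph. Ganesan [4] analyzes these and related conditions. In the model of [8], a conflict depends separately on the sender of one link and the receiver of the other, so the guarantee for unit disk graphs does not apply.

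Wan [16] gives constant-factor approximations for multiflow under the protocol model when interference ranges exceed communication ranges by a fixed factor. That guarantee deteriorates as the factor tends to 1. We show that the clique bound itself deteriorates polynomially in this limit.

Boodaghians and Vetta [1] study directed graphs defined by disks with a marked boundary point, in connection with revealed preference. They obtain perfect graphs from marked half-planes and an NP-hardness result from marked disks. Their objects are close to ours, but their question concerns feedback vertex sets.

Large gaps are known for other geometric graphs. Kostochka's logarithmic lower bound for circle graphs, sharpened by Davies [3], suggested the multi-level counting in our second construction. Larman et al. [10] obtain polynomial gaps for line segments by repeated substitution, with a growing independence number. Suk and Tomon [14] build triangle-free graphs with independence number O(n^{3/4}) from point-line incidences.

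Our first construction is related to results of Sárközy type. Tomon [15] uses such a result to obtain a logarithmic saving in the independence number of a triangle-free graph on the grid [m] × [m³]. We use the same grid. Kuca, Orponen and Sahlsten [9] use Fourier analysis to find differences (z, z²) in planar sets of large dimension. We likewise pass to a continuous problem, and obtain an explicit power saving from a positive definite kernel on a cubic curve.

To our knowledge, no unbounded gap for the clique bound was previously known in the planar protocol model of [8].

## 3. BUILDING NETWORKS FROM PARABOLAS

### 3.1 Background and Terminology

Each node i is a point in the plane with a communication range R_i and an interference range R'_i ≥ R_i. Write d_ij for the distance between nodes i and j. There is a link (i, j) whenever i ≠ j and d_ij ≤ R_i. Distinct links (i, j) and (p, q) *conflict* if d_iq ≤ R'_i or d_pj ≤ R'_p. This defines the conflict graph F, whose vertices are the links.

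A *usage vector* U ≥ 0 gives the fraction of time for which each link is active. A link carries at most its capacity times its usage. The schedulable usage vectors form the polytope STAB(F), the convex hull of the incidence vectors of independent sets [8, Theorem 2].

A workload is a list of source-destination pairs, and multipath routing is allowed. **OPT** is the largest total throughput supported by a vector in STAB(F). An upper bound on OPT results from replacing STAB(F) by any combination of the following necessary conditions.

**Clique constraints:** Each clique has total usage at most 1. These constraints define the polytope QSTAB(F). We write **UB** for the resulting bound, with all cliques included.

**Odd hole and odd anti-hole constraints:** For j ≥ 2, an induced cycle of length 2j + 1 has total usage at most j. An induced complement of such a cycle has total usage at most 2.

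**The Lovász constraint** [11, 12]: There is a positive semidefinite matrix Y, indexed by the links and an extra index 0, such that Y_00 = 1, Y_0e = Y_ee = U_e, and Y_ef = 0 whenever e and f conflict. This defines the convex set TH(F), and STAB(F) ⊆ TH(F) ⊆ QSTAB(F) [6].

The hole constraints can improve the clique bound only slightly.

**Lemma 1.** *If U ∈ QSTAB(F), then (4/5)U satisfies all odd hole and odd anti-hole constraints.*

*Proof.* Summing over the edges of a hole of length 2j + 1 bounds its usage by (2j + 1)/2 ≤ 5j/4. The anti-hole has 2j + 1 cliques of size j that cover each vertex j times. Its usage is therefore at most (2j + 1)/j ≤ 5/2. ∎

We call a network *ε-uniform* if all links have unit capacity and R_i = R'_i ∈ [1 − ε, 1 + ε] for every node i.

### 3.2 Marked Parabolas

A *marked parabola* v consists of a real polynomial f_v of degree at most 2 and a real number x_v, its *mark*. We say that u *covers* v if

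$$f_u(x_v)\le f_v(x_v).$$

The *covering graph* of a finite family joins two distinct members when either covers the other. We write α(G) for the independence number of a graph G.

**Theorem 1.** *Let G be the covering graph of n ≥ 1 marked parabolas whose coefficients of x² take ℓ distinct values. For every ε > 0 there is an ε-uniform network with 2n nodes s_v, r_v, at most ℓ + 1 distinct ranges, and workload {(s_v, r_v)}, such that:*

1. *each (s_v, r_v) is a link, and these* direct links *induce G in the conflict graph;*
2. *OPT = α(G).*

The parabola f_v describes, under magnification, the boundary of the disk reached by s_v. The mark locates r_v just inside that boundary. The network has many other links, but relaying over them gives no advantage. Appendix A contains the proof.

A vector in QSTAB(G) or TH(G), extended by zeros, lies in QSTAB(F) or TH(F) respectively. It supports a total throughput equal to the sum of its entries. So it suffices to construct suitable covering graphs.

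## 4. RESULTS

### 4.1 A Polynomial Gap at Throughput Two

**Theorem 2.** *There is an absolute constant c > 0 with the following property. For every ε > 0 and every integer m ≥ 2, there is an ε-uniform network with N = 2m⁴ nodes and N/2 flows for which OPT = 2, and yet a total throughput of at least cN^{1/10} is supported by a single usage vector that satisfies:*

1. *all clique, odd hole and odd anti-hole constraints;*
2. *the Lovász constraint;*
3. *every linear inequality that is valid for STAB(F) and involves at most N^{9/10} links.*

The construction is explicit. For each v = (x_v, z_v) in {1, …, m} × {1, …, m³}, take the mark x_v and the polynomial

$$f_v(x)=(x-x_v)^3-x^3+\tfrac23(x-x_v)^2+z_v. \tag{1}$$

The cubic terms cancel, so f_v is a parabola. Put t = x_v − x_u and Δ = z_v − z_u. Then

$$f_u(x_v)-f_v(x_v)=\tfrac23t^2+(t^3-\Delta),\qquad f_v(x_u)-f_u(x_u)=\tfrac23t^2-(t^3-\Delta).$$

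Hence two direct links can be active together exactly when

$$|\Delta-t^3|<\tfrac23t^2. \tag{2}$$

The cubic curve bends enough that no three links satisfy (2) pairwise. On the other hand, every subset of the grid with density above a constant times m^{−2/5} contains a pair satisfying (2), so the cliques are small. Appendix B proves the stronger, semidefinite form of this fact.

The usage vector in the proof gives every flow the same rate on its direct link. The same gap therefore holds for single-path routing and for maximizing the minimum rate.

### 4.2 Effect of a Guard Zone

The example does not depend on exact equality between the two ranges of a node.

**Corollary 1.** *For every sufficiently small β > 0, there is a network with R'_i = (1 + β)R_i at every node and OPT = 2, in which the clique, odd hole, odd anti-hole and Lovász constraints together permit throughput Ω(β^{−1/15}).*

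So any guarantee for these bounds that depends only on β must grow at least polynomially in 1/β. The proof is in Appendix B.4.

### 4.3 Dependence on the Number of Ranges

**Theorem 3.**

*(a) Suppose a planar network has at most k distinct interference ranges. Then U/(55k) is schedulable for every U ∈ QSTAB(F). In particular, UB ≤ 55k · OPT for all link capacities and workloads.*

*(b) For every k ≥ 2 and ε > 0, there are an ε-uniform network with at most k distinct ranges and a workload for which UB ≥ (k − 1 − ε) · OPT.*

By Lemma 1, the worst-case ratio remains Θ(k) when odd holes and odd anti-holes are included.

Part (a) rests on the fact that links of equal interference range that cross a line in the same direction induce a perfect graph. Part (b) uses k − 1 levels of links that compete for the same receiver locations. Each clique has appreciable usage on at most one level, so the bound counts every location about k − 1 times. Appendix C proves both parts.

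### 4.4 Discussion of Limitations

First, the examples use the basic protocol model of [8], in which only receivers must be free of interference. They do not carry over to its 802.11-style variant, where all our senders would block one another. We make no claim about the physical model.

Second, these are worst-case placements with many flows, in which each receiver lies near the edge of its sender's range. They are consistent with the good behavior observed in [8].

Third, the results concern the quality of particular bounds. They are not computational hardness results.

Finally, Theorem 3 is tight up to a constant factor, but we do not claim that the exponents 1/10 and 1/15 are optimal.

## 5. CONCLUSION AND FUTURE WORK

In the planar protocol model, the worst-case error of the clique bound is linear in the number of distinct interference ranges. When that number is unrestricted, the bound can be polynomially large in a network whose throughput is 2, even after strong additional constraints are imposed. Arbitrarily small differences between radios are enough to cause this.

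It remains to determine the best exponent as a function of N and the best constant in Theorem 3. We also do not know whether an unbounded gap is possible with a single flow.

## APPENDIX

## A. PROOF OF THEOREM 1

We may assume ε ≤ 1/2. Let a_v be the coefficient of x² in f_v. Choose μ > 0 so that |μa_v| ≤ ε/8 for all v, and put R_v = 1/(1 + 2μa_v). Then |R_v − 1| ≤ ε/2. Define p_v and q_v by completing the square:

$$g_v(x):=\frac{x^2}{2}+\mu f_v(x)=\frac{(x-p_v)^2}{2R_v}+q_v .$$

Choose σ > 0 smaller than every positive value of f_u(x_v) − f_v(x_v), and put y_v = g_v(x_v) + μσ. For a small δ > 0, place the *senders* and *receivers* at

$$s_v=(\delta p_v,\;R_v+\delta^2q_v),\qquad r_v=(\delta x_v,\;\delta^2y_v).$$

Sender s_v has range R_v, and every receiver has range 1 + ε. This gives ℓ + 1 ranges. Expanding the squared distance yields

$$|s_u-r_v|^2-R_u^2=2R_u\mu\delta^2\big(f_u(x_v)-f_v(x_v)-\sigma\big)+\delta^4(q_u-y_v)^2. \tag{3}$$

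The first term on the right is negative if u covers v and positive otherwise. Also, s_v → (0, R_v) and r_v → (0, 0) as δ → 0. So for sufficiently small δ:

- s_u reaches r_v exactly when u covers v;
- every sender reaches every other sender;
- every receiver reaches every other node.

All the distance inequalities involved are strict, so coincident nodes can be separated by a small perturbation. Since v covers itself, the first property proves part 1.

Call a link *blocking* unless it goes from a sender to a receiver. A blocking link conflicts with every other link. Indeed, either it starts at a receiver, which reaches every node, or it ends at a sender, which every node reaches.

Consider a schedule in which blocking links are active for a fraction λ of the time, and decompose the flows into paths. A path with two or more links contains a blocking link, so all such paths together carry at most λ. In the remaining time at most α(G) direct links are active at once. The total throughput is thus at most λ + (1 − λ)α(G) ≤ α(G). Activating a maximum independent set of direct links attains this value. ∎

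## B. PROOF OF THEOREM 2

Let G be the covering graph of the family (1), and apply Theorem 1. In this appendix, c and C denote positive absolute constants that may change from line to line.

### B.1 The Optimal Throughput

The vertices (1, 1) and (2, 2) satisfy (2), so α(G) ≥ 2.

Suppose three vertices satisfy (2) pairwise. Their marks are distinct, with consecutive gaps t₁, t₂ ≥ 1. The values of Δ for the two consecutive pairs add up to the value for the outer pair. Hence

$$3t_1t_2(t_1+t_2)=(t_1+t_2)^3-t_1^3-t_2^3<\tfrac23\big(t_1^2+t_2^2+(t_1+t_2)^2\big)\le\tfrac43(t_1+t_2)^2 .$$

But 2t₁t₂ ≥ t₁ + t₂, so the left side is at least (3/2)(t₁ + t₂)². This contradiction shows that OPT = α(G) = 2.

### B.2 The Usage Vector

Put γ = 2/5. We need the following fact, which is proved in B.3.

**Lemma 2.** *For every real y, the improper integral*

$$\varphi(y)=\int_0^\infty \tau^{\gamma-1}\cos(\tau^3/3-y\tau)\,d\tau$$

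*converges, and φ(y) ≥ c(1 + |y|)^{−6/5}.*

For η ≠ 0 define

$$\Phi_T(\xi,\eta)=\int_0^T\tau^{\gamma-1}\cos(\xi\tau+\eta\tau^3)\,d\tau,\qquad \Phi=\lim_{T\to\infty}\Phi_T .$$

For η > 0, a substitution gives Φ(ξ, η) = (3η)^{−γ/3} φ(−ξ(3η)^{−1/3}). Also Φ(−ξ, −η) = Φ(ξ, η). By Lemma 2, Φ is positive and

$$1/\Phi(\xi,\eta)\le C\big(|\eta|^{2/15}+|\xi|^{6/5}|\eta|^{-4/15}\big). \tag{4}$$

We also have, uniformly in T and ξ,

$$|\Phi_T(\xi,\eta)|\le C|\eta|^{-\gamma/3}. \tag{5}$$

To see this, bound the cosine by 1 for τ ≤ |η|^{−1/3}. For larger τ, use van der Corput's lemma [13, Chapter VIII]: if a smooth real phase P satisfies |P'''| ≥ λ on an interval, then the integral of e^{iP} over that interval has modulus at most Cλ^{−1/3}. Integration by parts against the decreasing weight τ^{γ−1} then gives (5).

**The matrix.** Let S_v be the square v + [0, 1/8]². Define

$$K_{uv}=\int_{-\infty}^{\infty}|\tau|^{\gamma-1}\,\operatorname{area}\big((S_u+(\tau,\tau^3))\cap S_v\big)\,d\tau .$$

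The substitution τ → −τ shows that K is symmetric. Its diagonal entries all equal a finite positive constant K₀ that does not depend on m.

Suppose u ≠ v and K_uv ≠ 0, and write v − u = (t, Δ). For some τ we have |t − τ| ≤ 1/8 and |Δ − τ³| ≤ 1/8. If t = 0, these inequalities force Δ = 0, which is excluded. So |t| ≥ 1, and

$$|\Delta-t^3|\le\tfrac18+\tfrac38\big(|t|+\tfrac18\big)^2\le\tfrac{307}{512}t^2<\tfrac23t^2 .$$

By (2), K therefore vanishes on every edge of G.

**Its quadratic form.** For a real vector w, let W = Σ_v w_v 1_{S_v}. Its Fourier transform is Ŵ(ξ, η) = ∬ W(x, z) e^{−i(ξx+ηz)} dx dz. We claim that

$$w^{\mathsf T}Kw=\int_{-\infty}^\infty|\tau|^{\gamma-1}\iint W(x,z)\,W(x+\tau,z+\tau^3)\,dx\,dz\,d\tau=\frac{1}{2\pi^2}\iint|\widehat W|^2\,\Phi\;d\xi\,d\eta . \tag{6}$$

The first equality is the definition of K. The inner integral vanishes for |τ| > m. So for T > m, the theorems of Plancherel and Fubini give the second equality with Φ_T in place of Φ. Since W is a finite combination of indicators of squares, |Ŵ|² is at most a multiple of (1 + ξ²)^{−1}(1 + η²)^{−1}. By (5), dominated convergence lets T tend to infinity. This proves (6).

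Fix a smooth, compactly supported real function ψ that equals 1 on [0, 2]². The function ψ_m(x, z) = ψ(x/m, z/m³) equals 1 on every S_v, so ∬ Wψ_m = (Σ_v w_v)/64. Plancherel's theorem, the Cauchy–Schwarz inequality and (6) give

$$\Big(\sum_v w_v\Big)^2\le C\,(w^{\mathsf T}Kw)\iint\frac{|\widehat{\psi_m}|^2}{\Phi}.$$

We have $\widehat{\psi_m}(\xi,\eta)=m^4\widehat\psi(m\xi,m^3\eta)$ and $\Phi(\xi/m,\eta/m^3)=m^\gamma\Phi(\xi,\eta)$. The last integral therefore equals

$$m^{4-\gamma}\iint\frac{|\widehat\psi|^2}{\Phi}.$$

The integral here is finite by (4), because $\widehat\psi$ decays rapidly. Let J be the all-ones matrix. We have shown that K/K₀ − θJ is positive semidefinite whenever 0 ≤ θ ≤ θ₀ := cm^{−18/5}.

**The constraints.** For such θ, the matrix

$$Y=\begin{pmatrix}1&\theta\mathbf 1^{\mathsf T}\\ \theta\mathbf 1&\theta K/K_0\end{pmatrix}$$

is positive semidefinite, since its Schur complement is θ(K/K₀ − θJ). Hence the vector with usage θ on each direct link and 0 elsewhere lies in TH(F), and so in QSTAB(F).

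Take θ = min(4θ₀/5, N^{−9/10}). Then part 2 holds, and Lemma 1 gives part 1. Any set of at most N^{9/10} links has total usage at most 1. The restriction of the vector to such a set can be scheduled one link at a time, which gives part 3. The total throughput is θm⁴ = Ω(m^{2/5}) = Ω(N^{1/10}). ∎

### B.3 Proof of Lemma 2

Consider τ^{γ−1} exp(i(τ³/3 − yτ)), using the principal branch. Fix y. On the arc |τ| = T, 0 ≤ arg τ ≤ π/4, the imaginary part of τ³/3 − yτ is at least cT³ arg τ once T is large. Integrals over parts of this arc are therefore O(T^{γ−3}). By Cauchy's theorem, φ(y) exists and

$$\varphi(y)=\operatorname{Re}\int_0^{\infty e^{i\pi/6}}\tau^{\gamma-1}e^{i(\tau^3/3-y\tau)}\,d\tau .$$

On this ray the integrand decays rapidly, so we may differentiate under the integral sign. Integrating the τ-derivative of τ^γ e^{i(τ³/3 − yτ)} along the ray gives

$$\varphi'''+y\varphi'+\gamma\varphi=0. \tag{7}$$

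At y = 0, direct evaluation gives

$$\varphi^{(j)}(0)=3^{(\gamma+j)/3-1}\,\Gamma\Big(\frac{\gamma+j}{3}\Big)\cos\frac{\pi(\gamma-2j)}{6}. \tag{8}$$

**Case y ≤ 0.** Put x = −y. We move the contour to the following path. It runs up the imaginary axis from 0 to i√x, and then follows the curve τ = p + iq with p ≥ 0 and q = (x + p²/3)^{1/2}. The path has asymptotic direction π/6, so the arc estimate justifies the change.

Along this path τ³/3 + xτ = iω with ω real. On the first piece ω = xq − q³/3, and on the second ω = 8q³/3 − 2xq. Thus ω increases from 0 to ∞. Integration by parts gives

$$\varphi(y)=\frac1\gamma\int_0^\infty e^{-\omega}\operatorname{Re}\big(\tau(\omega)^\gamma\big)\,d\omega .$$

Since 0 ≤ arg τ ≤ π/2, we have Re τ^γ ≥ cos(π/5)|τ|^γ. Since ω ≤ |τ|³/3 + x|τ|, we have |τ| ≥ 1/(1 + x) whenever ω ≥ 1. Therefore φ(y) ≥ c(1 + |y|)^{−2/5}.

**Case 0 ≤ y ≤ 3/2.** Put h = φ/φ(0). We use (8) with the values Γ(2/15) = 7.04…, Γ(7/15) = 1.89… and Γ(4/5) = 1.16…. They give

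$$h_1:=h'(0)=\frac{3^{1/3}\,\Gamma(7/15)\cos48^\circ}{\Gamma(2/15)\cos12^\circ}\in(0.26,\,0.27),$$

$$h_2:=-h''(0)=\frac{3^{2/3}\,\Gamma(4/5)\cos72^\circ}{\Gamma(2/15)\cos12^\circ}\in(0,\,0.11).$$

By (7), h is entire and h^{(j+3)}(0) = −(j + γ)h^{(j)}(0). Split its Taylor series by the exponent modulo 3. Each of the three series alternates. Its terms decrease in modulus, because (j + γ)y³ < (j + 1)(j + 2)(j + 3) on this interval. Hence

$$h(y)\ge1-\frac{y^3}{15}+0.26\Big(y-\frac{7y^4}{120}\Big)-0.055\,y^2 .$$

The right side exceeds 0.6 on [0, 3/2], which settles this case. Its integral over that interval is 1.623… > 1.6. By the Cauchy–Schwarz inequality,

$$\int_0^{3/2}h^2\,dy>1.7. \tag{9}$$

**Case y ≥ 3/2.** Define Q = 2hh'' − (h')² + yh². Equation (7) gives

$$Q'=(1-2\gamma)h^2=h^2/5 .$$

Also Q(0) = −2h₂ − h₁² > −0.3. By (9), Q(y) > 0.04 for all y ≥ 3/2. At a zero of h we would have Q ≤ 0, so h remains positive.

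Now put Z = h'' + yh. Then Z' = 3h/5 by (7), and

$$2hZ=Q+(h')^2+yh^2 .$$

It follows that Z > 0, that h ≥ 0.02/Z, and that h ≤ 2Z/y. The last inequality gives Z' ≤ 6Z/(5y), so Z ≤ Cy^{6/5}. Therefore h(y) ≥ cy^{−6/5}. ∎

### B.4 Proof of Corollary 1

Apply Appendix A to the family (1) with ε = 1/2. Since |a_v| ≤ 3m, we may take μ = 1/(48m). All the values f_u(x_v) are multiples of 1/3, so we may take σ = 1/6. Then x_v and p_v are O(m), while q_v and y_v are O(m²).

Put δ² = κm^{−5} for a small absolute constant κ. The first term on the right of (3) has modulus at least cκm^{−6}, and the second is at most Cκ²m^{−6}. Every node is within O(√κ) of its limiting position. For small κ the three properties listed in Appendix A therefore hold. Moreover, a receiver outside a sender's range misses it by Ω(m^{−6}).

So for some absolute constant c₁ > 0 and all β ≤ c₁m^{−6}, multiplying the interference ranges by 1 + β creates no new conflict between direct links. Blocking links still conflict with all other links, so the proofs above apply unchanged. Taking m = ⌊(c₁/β)^{1/6}⌋ gives a bound of Ω(m^{2/5}) = Ω(β^{−1/15}). ∎

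## C. PROOF OF THEOREM 3

### C.1 Upper Bound

Disjoint unions of perfect graphs are perfect. The complement of a comparability graph is perfect, by Dilworth's theorem. For a perfect graph, QSTAB equals STAB [2]. Hence the restriction of U ∈ QSTAB(F) to any perfect induced subgraph is schedulable.

Partition the links into k classes by the interference range of the transmitting node. Fix one class and scale its range to 1. For a link u in the class, let s_u be its transmitter, r_u its receiver, and D_u the closed unit disk around s_u. Then r_u ∈ D_u. Two links u and v conflict exactly when r_v ∈ D_u or r_u ∈ D_v.

**Lemma 3.** *Fix a line and one of its sides. The links of the class with transmitter strictly on that side and receiver strictly on the other induce a perfect graph.*

*Proof.* Take the line to be the horizontal axis, with s_u = (a_u, b_u) and b_u > 0. Let e(x) = −√(1 − x²) for |x| ≤ 1, and e(x) = +∞ otherwise. A point (x, y) below the axis lies in D_u exactly when y ≥ e_u(x) := b_u + e(x − a_u).

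If a_u ≤ a_v and x ≤ x', convexity of e gives

$$e_u(x)+e_v(x')\le e_v(x)+e_u(x').$$

Suppose (x, y) ∈ D_v \ D_u and (x', y') ∈ D_u \ D_v both lie below the axis. Then the right side is at most y + y' and the left side exceeds y + y', a contradiction. So for any two links, below the axis one of the sets D_u \ D_v and D_v \ D_u lies strictly to the left of the other.

Write u ≺ v if u and v are distinct, do not conflict, and r_u is to the left of r_v. If u and v do not conflict, then r_u ∈ D_u \ D_v and r_v ∈ D_v \ D_u. Thus every non-conflicting pair is comparable, and u ≺ v implies that below the axis D_u \ D_v lies to the left of D_v \ D_u.

Suppose u ≺ v ≺ w. If r_w ∈ D_u, then r_w ∈ D_u \ D_v would lie to the left of r_v. If r_u ∈ D_w, then r_u ∈ D_w \ D_v would lie to the right of r_v. Both are impossible, so u ≺ w. The induced graph is therefore the complement of a comparability graph. ∎

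**Links of length at least 1/2.** Draw parallel lines at spacing 3, with a uniformly random unit normal and a uniformly random offset. Keep the links that cross a line strictly, in the direction of the normal. Both endpoints of a kept link are at distance less than 1 from its line, so links on different lines do not conflict. By Lemma 3 the kept links induce a perfect graph.

A link of length d is kept with probability

$$\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\frac{d\cos\vartheta}{3}\,d\vartheta=\frac d{3\pi}\ge\frac1{6\pi}>\frac1{19}.$$

Averaging the restrictions of U to the kept links gives a schedulable vector that is at least U/19 on all these links.

**Links of length less than 1/2.** Tile the plane by squares of side 1/3, and color them with 36 colors according to their two indices modulo 6. Give each link the color of the square containing its transmitter.

Links from one square conflict, since √2/3 + 1/2 < 1. Links from different squares of the same color do not, since 5/3 − 1/2 > 1. Each color thus induces a disjoint union of cliques, and the restriction of U to it is schedulable.

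On each class, U is therefore dominated by a sum of 19 + 36 = 55 schedulable vectors. The polytope STAB(F) is convex and closed under decreasing coordinates toward zero, so it contains U/(55k). Scaling all flows by the same factor proves part (a). ∎

### C.2 Lower Bound

Put ℓ = k − 1, fix an integer b ≥ 2, and let n = b^{2ℓ}. Divide [0, n] into unit *cells*, indexed by i = 0, …, n − 1. For each *level* j = 1, …, ℓ, partition the cells into *blocks* of b^{2j} consecutive cells, and put L_j = b^{2j−1}.

The graph G has a vertex (j, i, ρ) for each level j, cell i and *row* ρ ∈ {1, …, L_j}. The block of this vertex is the level-j block containing cell i. The edges are as follows.

1. Two vertices of the same level are adjacent exactly when they have the same block and their pairs (i, ρ) are incomparable in the coordinatewise order.
2. A vertex u is adjacent to a vertex v of a higher level exactly when the cell of v lies in the block of u.

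**Independent sets.** By rule 2, an independent set uses each cell on at most one level. By rule 1, its level-j vertices in one block form a chain. Each step along a chain increases the cell or the row, so a chain using q cells has at most q + L_j vertices. Summing over all blocks of all levels gives

$$\alpha(G)\le n+\sum_{j=1}^{\ell}\frac{n}{b^{2j}}L_j=n\Big(1+\frac{\ell}{b}\Big). \tag{10}$$

**Cliques.** Give each level-j vertex weight 1/L_j. The total weight is ℓn.

Consider a clique whose lowest level is j. Its level-j vertices lie in one block and have distinct rows, so they weigh at most 1. For j' > j, its level-j' vertices occupy distinct cells of that block, so they weigh at most b^{2j}/L_{j'} = b^{1−2(j'−j)}. The clique thus weighs at most 1 + 2/b. Dividing the weights by this number gives a vector in QSTAB(G) whose entries sum to

$$\frac{\ell n}{1+2/b}. \tag{11}$$

**Representation by parabolas.** Put ν = 1/(L_ℓ + 1), and give v = (j, i, ρ) the mark x_v = i + ρν. Every mark is at distance at least ν from the integers. Marks of the same level are distinct multiples of ν, and their order is the lexicographic order of (i, ρ).

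Let t_v be the rank of v within its level in the lexicographic order of (ρ, i). Let [l_v, l'_v] be its block, and put B = 4n/ν. Define

$$f_v(x)=A_j(x-l_v)(x-l'_v)+\lambda_v(x),\qquad \lambda_v(x)=-B^{t_v}\big(x-x_v+\nu/2\big).$$

To choose the constants A_j, let Λ bound all |λ_v| on [0, n]. Set A_{ℓ+1} = 0, and pick A_ℓ, …, A_1 in turn so that

$$A_j\nu^2>2\Lambda+A_{j+1}n^2 .$$

At any mark, the term A_j(x − l_v)(x − l'_v) has modulus between A_jν² and A_jn². It is negative exactly when the mark lies in the block of v. We now check the three kinds of pairs.

*Different levels.* Let u have the lower level. At every mark, f_u − f_v has the sign of the quadratic term of f_u. So v does not cover u, and u covers v exactly when x_v lies in the block of u. This is rule 2.

*Same level, different blocks.* Here f_u(x_v) > 0 > f_v(x_v), and likewise with u and v exchanged. Neither covers the other, as rule 1 requires.

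*Same level, same block.* Let t_u > t_v. The quadratic terms cancel in f_u − f_v. At both marks,

$$|\lambda_u|\ge B^{t_u}\nu/2>B^{t_v}n\ge|\lambda_v|,$$

so f_u − f_v has the sign of λ_u. Thus v does not cover u, and u covers v exactly when x_v > x_u. The two vertices are therefore adjacent exactly when the two lexicographic orders disagree on them. This happens exactly when their pairs (i, ρ) are incomparable, which is rule 1.

So G is a covering graph whose parabolas have the ℓ leading coefficients A_1, …, A_ℓ. Theorem 1 gives an ε-uniform network with at most k ranges. By (10) and (11), it satisfies

$$\frac{\mathrm{UB}}{\mathrm{OPT}}\ge\frac{k-1}{(1+2/b)\,\big(1+(k-1)/b\big)} .$$

Taking b large proves part (b). ∎
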